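# Tracking the Frequency Moments with Order-Invariant Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Tai and Yi proved that a linear sketch needs $\Omega(\log m\log\log m)$ bits to approximate $F_p$, $p\ne1$, at all times in a cash register stream of length $m$. They left non-linear sketches open. We study *order-invariant* sketches, which may be non-linear, read a free random seed and toss fresh coins for each item. Fix $1<p\le2$, and let $\nu=\min\{n,m\}$, where $n$ is the universe size. We show that the optimal size for tracking with error $\varepsilon$ and failure probability $\delta\le1/2$ is
$$\Theta\big(\varepsilon^{-2}\log\nu\cdot\log(\delta^{-1}\log m)\big)$$
bits, provided that $\varepsilon$ is below a constant and $\varepsilon^{-2}\log(\delta^{-1}\log m)$ is at most a small power of $\nu$. The lower bound comes from showing that every order-invariant sketch can delete known items, at the price of inserting random ones. For $0<p\le1$ the factor $\log\nu$ disappears. For $1<p<2$, an algorithm that depends on the order can beat the lower bound by a nearly logarithmic factor when $n\ge m$ and $\varepsilon=1/\log m$.

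## 1 Introduction

A one-shot streaming algorithm has to be accurate once, when the stream ends. A tracking algorithm has to be accurate after every item. Huang, Tai and Yi [13] asked what the second guarantee costs for the frequency moments. For streams without deletions they proved a lower bound of $\Omega(\log m\log\log m)$ bits, but only for linear sketches, and they observed that probabilistic counting beats it on small universes. Their reduction uses linearity twice: the state must not depend on the order of the stream, and a player must be able to subtract items from it. How far can their bound be beaten if we keep the first property and give up the second?

A stream has at most $m$ items from $[n]$. Its frequency vector after $t$ items is $f(t)$, and $F_p(f)=\sum_if_i^p$. An algorithm *$(\varepsilon,\delta)$-tracks* $F_p$ if, on each fixed stream, with probability at least $1-\delta$ its output lies in $(1\pm\varepsilon)F_p(f(t))$ for all $t\ge1$. Throughout, $m\ge4$, $0<\varepsilon<1$ and $0<\delta\le1/2$. Logarithms are binary, constants may depend on $p$, and
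$$\nu=\min\{n,m\},\qquad\kappa=\log(\delta^{-1}\log m).$$

A sketch has a read-only random *seed*, which is not counted as space. Each arriving item also receives a fresh independent *coin* from a fixed distribution. We call the pair (item, coin) a *token*. Given the seed, a sketch of size $S$ is a deterministic automaton that reads tokens and has at most $2^S$ states. It is *order-invariant* if, for every seed, permuting a sequence of at most $m$ tokens leaves the final state unchanged.

This class contains every sketch that combines the contributions of its tokens by an associative and commutative merge. Examples are linear sketches, linear sketches of sampled streams, bottom-$k$ samples and Flajolet–Martin counters [9]. It need not contain algorithms that are order-invariant only in distribution.

**Our results.** For fixed $1<p\le2$, we show that order-invariant tracking takes $\Theta(\varepsilon^{-2}\kappa\log\nu)$ bits whenever $\varepsilon\le c$ and $\varepsilon^{-2}\kappa\le\nu^c$, for a constant $c>0$. The upper bound is in Section 2. The lower bound, which is our main result, is in Section 5. For small constant $\varepsilon$ and constant $\delta$, the answer is $\Theta(\log m\log\log m)$ when $n=m^{\Omega(1)}$, so non-linearity gains nothing. When $n=(\log m)^{\Theta(1)}$ it is $\Theta((\log\log m)^2)$, matching the non-linear upper bound stated in [13].

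Since [13], chaining arguments have reduced the cost of tracking to $O(\varepsilon^{-2}(\kappa+\log(1/\varepsilon)))$ words [6, 5, 3]. Multiplicative lower bounds were proved for streams with deletions [17, 16]. Without deletions, Braverman and Zamir [4] proved the optimal one-shot bound for $F_2$, and Swartworth, Woodruff and Zhou [21] added the factor $\log(1/\delta)$. These two results hold for all algorithms, so our contribution is mainly for $1<p<2$. In that range, the established bounds we know for non-linear algorithms are additive, such as $\Omega(\varepsilon^{-2}+\log\nu)$ [1, 23].

Some restriction is necessary in that range. For $n\ge m$, $\varepsilon=1/\log m$ and $\delta=1/2$, our lower bound is $\Omega(\log^3m\log\log m)$, while Appendix A gives an order-dependent algorithm with $O(\log^2m(\log\log m)^2)$ bits. (We recall an extension to $1<p<2$ being announced in an early preprint of [4]. With a free seed, the appendix rules it out.)

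The condition $p>1$ is also necessary. In Section 3 we track $F_p$ for $0<p\le1$ with an order-invariant sketch of $O(\varepsilon^{-2}\kappa)$ bits. For $p<1$ and constant $\varepsilon,\delta$, this is exponentially below the bound of [13]. The saving requires coins. Section 6 shows that an order-invariant sketch without coins yields a linear sketch of the same size for polynomially smaller inputs. Such sketches therefore need $\Omega(\varepsilon^{-2}\kappa\log m)$ bits for every $p\in(0,2]\setminus\{1\}$, when $\varepsilon\le c$, $\varepsilon^{-2}\kappa\le m^c$ and $n\ge\varepsilon^{-2}\kappa\log m$.

## 2 Tracking $F_p$ with $p\in(1,2]$

We use Indyk's stable projections [14] and the cosine estimator of Kane, Nelson and Woodruff [17]. Let $Z$ have independent symmetric $p$-stable entries, normalized so that $\mathbb E\cos\langle Z,x\rangle=\exp(-\|x\|_p^p)$.

**Theorem 2.1.** *For fixed $1<p\le2$, an order-invariant sketch of $O(\varepsilon^{-2}\kappa\log(\nu\kappa/\varepsilon))$ bits $(\varepsilon,\delta)$-tracks $F_p$.*

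The idea is to apply a linear sketch to a sample of the stream, choosing the sampling rate in an order-invariant way. The linear sketch is the following.

**Lemma 2.2.** *For fixed $1<p\le2$, a linear sketch with $O(\varepsilon^{-2}\kappa)$ modular counters of $O(\log(m/\varepsilon))$ bits each $(\varepsilon,\delta)$-tracks $F_p$.*

Its proof needs two facts. The first is a version of the chaining inequalities in [5, 3].

**Lemma 2.3.** *If $1<p\le2$ and $0\le x(1)\le\dots\le x(T)=x$ coordinatewise, then $\mathbb E\max_t|\langle Z,x(t)\rangle|=O(\|x\|_p)$.*

*Proof.* Condition on the magnitudes $|Z_i|$, and put $v_i(t)=|Z_i|x_i(t)$ and $v=v(T)$. For $s\le t$,
$$\|v(t)-v(s)\|_2^2\le\|v(t)\|_2^2-\|v(s)\|_2^2.$$
So $1+\eta^{-2}$ balls of radius $\eta\|v\|_2$ cover the path and the origin. Dudley's inequality bounds the expected maximum over the signs by $O(\|v\|_2)$. By Khintchine's inequality, this is at most a constant times the conditional expectation of $|\langle Z,x\rangle|$. Finally, $\mathbb E|\langle Z,x\rangle|=\|x\|_p\,\mathbb E|Z_1|$, and $\mathbb E|Z_1|<\infty$ because $p>1$. ∎

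**Lemma 2.4.** *Let $x_0>\dots>x_J>0$ satisfy $x_0\ge1>x_J$ and $x_{j-1}\le4x_j$. Suppose that $|c_j-e^{-x_j}|\le\varepsilon/250$ whenever $x_j\le4$. Let $j^*$ be the largest index with $x_{j^*}\ge1$. Then the largest $j$ with $c_j\le1/2$ satisfies $j\ge j^*$ and $-\ln c_j\in(1\pm\varepsilon)x_j$.*

*Proof.* Since $1\le x_{j^*}<4$, we have $c_{j^*}\le1/2$. Hence $j\ge j^*$ and $x_j<4$. Now $c_j\le1/2$ forces $x_j\ge1/2$, and
$$|\ln c_j+x_j|\le\frac{\varepsilon/250}{e^{-4}-1/250}\le\frac\varepsilon2.\qquad∎$$

*Proof of Lemma 2.2.* Take $k$ independent projections $y_r(t)=\langle Z_r,f(t)\rangle$. For $0\le j\le J=\lceil\log(8m)\rceil$, set
$$\theta_j=2\pi2^{-j},\qquad x_j(t)=\theta_j^pF_p(f(t)),\qquad c_j(t)=\frac1k\sum_r\cos(\theta_jy_r(t)).$$
Then $\mathbb Ec_j(t)=e^{-x_j(t)}$.

Fix $j$, and consider the times with $x_j(t)\le4$. For $0<\eta\le1$, split them into at most $5\eta^{-2}$ intervals according to $\lfloor x_j(t)/\eta^p\rfloor$. Since $F_p$ is superadditive on nonnegative vectors, $\theta_j\|f(t)-f(s)\|_p\le\eta$ on an interval starting at $s$. By Lemma 2.3, the variable
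$$D=\min\{2,\ \max_t\theta_j|y_r(t)-y_r(s)|\},$$
with the maximum over that interval, satisfies $\mathbb ED^2\le2\mathbb ED=O(\eta)$. All the cosines on the interval lie between the two functions $\cos(\theta_jy_r(s))\pm D$.

Thus, for every $u\in(0,1)$, these cosines are covered by $O(u^{-4})$ brackets of $L_2$ width $u$. For a class bounded by 1 with such covers, the expected supremum deviation of the mean of $k$ samples is $O(k^{-1/2})$ [22, Corollary 19.35]. Apply McDiarmid's inequality and a union bound over $j$. For some $k=O(\varepsilon^{-2}\kappa)$, with probability at least $1-\delta$,
$$|c_j(t)-e^{-x_j(t)}|\le\varepsilon/500\quad\text{whenever }x_j(t)\le4.$$

Round the entries of $Z_r$ toward zero to multiples of $2^{-b}$, where $b=\lceil\log(10^4m/\varepsilon)\rceil$. This changes each $c_j$ by at most $\varepsilon/1000$. Store $y_r$ modulo $2^J$, which changes none of them. Lemma 2.4 gives the estimate $-\theta_j^{-p}\ln c_j$. ∎

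The estimate also tolerates a further error of $\varepsilon\|f(t)\|_p/4000$ in each $y_r(t)$, a fact used in the appendix.

*Proof of Theorem 2.1.* Let $W=\lceil(n\kappa/\varepsilon)^C\rceil$ and $s=\lceil C\kappa\rceil$ for a large constant $C$. If $m\le2W^4$, Lemma 2.2 suffices. Otherwise put $J=\lceil\log m\rceil$, and let $A$ be the sketch of that lemma for length $2W^4$, error $\varepsilon/10$ and failure probability $\delta/(2J+2)$.

The coin of a token is a *level* in $\{0,\dots,J\}$, with $\Pr(\text{level}\ge l)=W^{-l}$. Let $q$ be the least nonnegative integer for which
$$\sum_{\text{tokens}}(\text{level}-q)_+\le s.$$
The state consists of:

- the number $q$;
- the multiset of pairs $(\text{item},\ \text{level}-q)$ for the at most $s$ tokens above level $q$;
- the sketch $A$ of the tokens at each of the levels $q$, $q-1$ and $q-2$.

This is a function of the multiset of tokens. It can be updated because $q$ never decreases, and it has the claimed size. Let $f^l$ count the tokens of level at least $l$. To answer, take $l=\max\{q-2,0\}$, form $Af^l$, and multiply its estimate by $W^{pl}$.

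With probability at least $1-\delta/2$, the following hold for all $l\le J$.

1. *If $t\le W^l$, then $q\le l$.* Indeed, $\mathbb E2^{(\text{level}-l)_+}\le1+W^{-l}$, so this fails with probability at most $e2^{-s}$.
2. *If $t\ge W^{l+2}$, then $q>l$.* By time $W^{l+2}$ we expect $W$ tokens above level $l$, so this fails with probability $e^{-\Omega(W)}$.
3. *If $t\ge W^{l+1}$, then $|W^lf^l_i(t)-f_i(t)|\le\varepsilon t/(10n)$ for all $i$.* For each $i$ and each dyadic range of times, the maximal Bernstein inequality bounds the failure probability by $2e^{-\Omega(\varepsilon^2W/n^2)}$.

At the chosen level, the first two facts give $t<W^{l+4}$, and either $l=0$ or $t>W^{l+1}$. The sample therefore has at most $2W^4$ items, and
$$\|W^lf^l-f\|_p\le\frac\varepsilon{10}\,tn^{1/p-1}\le\frac\varepsilon{10}\|f\|_p.$$
The coins are independent of $A$. So, with probability at least $1-\delta/2$, the sketch $A$ tracks the first $2W^4$ items of all $J+1$ sampled streams. The answer is then within a factor $(1\pm\varepsilon/10)^3$. ∎

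## 3 Tracking $F_p$ with $p\in(0,1]$

For $p<1$, Jayaram and Woodruff [15] showed that probabilistic counters save space in one-shot estimation. Cohen [7] and Pettie and Wang [20] reduce such moments to minima of random values. We combine that reduction with a cut-off like the one Karayel [18] uses for distinct elements.

**Theorem 3.1.** *For $0<p\le1$, an order-invariant sketch of $O(\varepsilon^{-2}\kappa)$ bits $(\varepsilon,\delta)$-tracks $F_p$.*

*Proof.* The seed holds independent positive variables $Z_{ri}$, $r\in[k]$, with $\mathbb Ee^{-sZ_{ri}}=e^{-s^p}$. A coin consists of $k$ independent standard exponentials $E_r$. A token with item $i$ has value $(E_r/Z_{ri})^p$ in row $r$. The minimum value $V_r$ in that row satisfies
$$\Pr(V_r>s)=\mathbb E\exp\Big(-s^{1/p}\sum_if_iZ_{ri}\Big)=e^{-sF_p}.$$

Let $J=\lceil\log m\rceil+1$, and let $R_r$ count the $j\in\{0,\dots,J\}$ with $V_r\le2^{-j}$. Store the least integer $q\ge0$ with $\sum_r(R_r-q)_+\le6k$, together with the numbers $(R_r-q)_+$. This state is order-invariant, can be updated since $q$ never decreases, and has at most $(J+2)2^{7k}$ values.

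Let $c_j$ be the fraction of rows with $R_r\le j$. Its mean is $e^{-x_j}$, where $x_j=2^{-j}F_p$, and the state determines it for $j\ge q$. As a function of time, $1-c_j$ is the empirical distribution function of $k$ independent crossing times. By the Dvoretzky–Kiefer–Wolfowitz inequality, it stays within $\varepsilon/250$ of its mean except with probability $2e^{-\Omega(\varepsilon^2k)}$.

To apply Lemma 2.4 we also need $q\le j^*$. Fix $j$, and consider the last time at which $F_p<2^{j+1}$. Then $\Pr(R_r-j\ge i)\le4\cdot2^{-i}$ for $i\ge1$, which gives $\mathbb E2^{(R_r-j)_+/2}<4$. Hence $\Pr(q>j)\le4^k2^{-3k}=2^{-k}$. A union bound over $j$, with $k=O(\varepsilon^{-2}\kappa)$, completes the proof. ∎

## 4 Communication complexity

We use an augmented indexing game with approximate inner products, in the spirit of Jayram and Woodruff [16]. Our version allows an unknown additive offset, so we give a direct proof.

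Fix positive integers $K,d,\ell$. A table $T:\{0,1\}^d\to\mathbb R$ *fits* $b\in\{0,1\}^d$ if, for some real $F$,
$$|T(y)-F-\langle b,y\rangle|\le\sqrt{d\ell}/24$$
for all but at most a $2^{-5\ell-1}$ fraction of the $y$. Alice has independent uniform vectors $b^1,\dots,b^K\in\{0,1\}^d$. Bob has a uniform index $j\in[K]$ and the vectors $b^{j+1},\dots,b^K$. They share randomness independent of their inputs. Alice sends one message, and Bob wins if he outputs a table that fits $b^j$.

**Lemma 4.1.** *If $d\ge64\ell$, a protocol that wins with probability at least $1/3$ sends at least $Kd/25$ bits.*

*Proof.* We first show that two vectors $b,b'$ fitted by the same table differ in at most $d/4$ positions. Suppose they differ in $h>d/4$ positions. For uniform $y$, the quantity $\langle b-b',y\rangle$ is a constant plus $\sigma/2$, where $\sigma$ is a sum of $h$ independent signs. Since both vectors are fitted, $\sigma$ lies in a fixed interval of length $\sqrt{d\ell}/3$ with probability at least $1-2^{-5\ell}$.

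Form $\ell$ disjoint groups of $q=\lfloor h/\ell\rfloor\ge d/(8\ell)$ signs. A group sum has second moment $q$ and fourth moment at most $3q^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt q/2$ with probability at least $3/32$. The leftover signs have a nonnegative sum with probability at least $1/2$. Thus each of the events $\sigma\ge\ell\sqrt q/2$ and $\sigma\le-\ell\sqrt q/2$ has probability at least $\frac12(3/32)^\ell>2^{-5\ell}$. These two ranges are at distance $\ell\sqrt q>\sqrt{d\ell}/3$, a contradiction.

A winning Bob can therefore recover $b^j$ to within Hamming distance $d/4$. A ball of this radius has at most $2^{0.82d}$ points. Let $\pi_j$ be the winning probability at index $j$, let $M$ be the message, and let $R$ be the shared randomness. Conditioning on whether Bob wins gives
$$H(b^j\mid M,b^{>j},R)\le1+0.82\pi_jd+(1-\pi_j)d.$$
By the chain rule,
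$$H(M\mid R)\ge\sum_j(0.18\pi_jd-1)\ge K(0.06d-1)\ge Kd/25.\qquad∎$$

## 5 Lower bound for tracking $F_p$ with $p\in(1,2]$

**Theorem 5.1.** *For every $1<p\le2$ there is $c>0$ with the following property. If $\varepsilon\le c$ and $\varepsilon^{-2}\kappa\le\nu^c$, then every order-invariant sketch that $(\varepsilon,\delta)$-tracks $F_p$ has size $S=\Omega(\varepsilon^{-2}\kappa\log\nu)$.*

As in [17, 13], Alice inserts her vectors with geometrically growing weights, and Bob must remove the heavier ones. He cannot subtract them. Instead he inserts further tokens, chosen so that the sketch reaches exactly the state it would have if the heavy items had been replaced by random items. He needs more random items than he removes. But they are spread over the universe, so for $p>1$ they contribute little to $F_p$.

Fix the seed, and let $\phi(X)$ be the state reached on a multiset $X$ of tokens. Write $X\equiv X'$ if $|X|=|X'|\le m$ and $\phi(X)=\phi(X')$. Reading $Y$ last shows that
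$$X\equiv X'\ \text{ and }\ |X+Y|\le m\quad\Longrightarrow\quad X+Y\equiv X'+Y.\tag{1}$$
A *block* is a multiset of exactly $u$ tokens, for a fixed $u$.

**Lemma 5.2 (deletion).** *Let $\mathcal D$ be any distribution on blocks, and suppose $(B+1)u\le m$. Let $X$ be a sum of $t$ blocks, each with marginal distribution $\mathcal D$ and arbitrarily correlated. Let $C$ be a sum of $B$ independent blocks from $\mathcal D$, independent of $X$. Except with probability at most*
$$\frac{t(2S+1)(1+\ln(B+1))}{B},$$
*there is a multiset $Y$ with $X+Y\equiv C$.*

Say that a list of blocks *absorbs* a block $g$ if the sum of the list is equivalent to $g+Y$, where $Y$ is some sum of members of the list, repetitions allowed. Before proving Lemma 5.2, we show that absorption is common.

**Lemma 5.3.** *Among any blocks $g_0,\dots,g_M$ with $(M+1)u\le m$, at most $2S+1$ are not absorbed by the list of the others.*

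*Proof.* Let $I$ index the blocks that are not absorbed, and write $g_A=\sum_{i\in A}g_i$. Suppose $g_A\equiv g_{A'}$ for distinct sets $A,A'\subseteq I$ of equal size. Choose $i\in A\setminus A'$, and let $O=\{0,\dots,M\}\setminus\{i\}$. By (1),
$$g_O=g_{A'}+g_{O\setminus A'}\equiv g_i+g_{A\setminus\{i\}}+g_{O\setminus A'}.$$
This contradicts $i\in I$. So subsets of $I$ of equal size give distinct states, and
$$2^{\lfloor|I|/2\rfloor}\le\binom{|I|}{\lfloor|I|/2\rfloor}\le2^S.\qquad∎$$

Related counting is used for union-composable cardinality sketches in [8]. The symmetry step below is that of the sampling lemma [11].

*Proof of Lemma 5.2.* By Lemma 5.3 and symmetry, $M\le B$ independent blocks from $\mathcal D$ fail to absorb one more independent block with probability at most $(2S+1)/(M+1)$.

Write $X=g_1+\dots+g_t$, and extend the blocks of $C$ to an infinite independent sequence. For $i=1,\dots,t$, read unused blocks from this sequence until the newly read list absorbs $g_i$. Let $T_i$ be its length. If $B$ blocks do not suffice, read one more and set $T_i=B+1$.

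Given $g_1,\dots,g_t$ and the blocks already read, the unused blocks are still independent with law $\mathcal D$. The conditional law of $T_i$ therefore depends only on $g_i$, whose marginal is $\mathcal D$. Hence
$$\mathbb ET_i=\sum_{M=0}^B\Pr(T_i>M)\le(2S+1)(1+\ln(B+1)).$$
Markov's inequality bounds $\Pr(\sum_iT_i>B)$ as claimed. If $\sum_iT_i\le B$, the $g_i$ are absorbed by disjoint parts of $C$. Adding these relations and the remaining blocks, using (1), gives $C\equiv X+Y$. ∎

*Proof of Theorem 5.1.* Put $\gamma=2^p-2$ and $a=\lceil8/(p-1)\rceil$. Set
$$K=\Big\lfloor\frac{\log\nu}{2a+13}\Big\rfloor,\quad\lambda=2^K,\quad w=\lambda^a,\quad B=w\lambda^6,\quad H=\Big\lfloor\frac{\log m}{\log\nu}\Big\rfloor,$$
$$\ell=\Big\lfloor\frac15\log\frac{HK}{32\delta}\Big\rfloor,\qquad d=\ell\Big\lfloor\Big(\frac{\gamma}{1100\varepsilon}\Big)^2\Big\rfloor.\tag{2}$$
For small enough $c$, the hypotheses force $\nu$ to exceed any desired constant. They also give $HK=\Theta(\log m)$, $d=\Theta(\varepsilon^{-2}\kappa)$, $64\le64\ell\le d\le\lambda$ and $1/\varepsilon\le\lambda$. We will show $S\ge Kd/25$, so we may assume $S\le\lambda^2$.

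**The stream.** We define a random stream with phases $h=0,\dots,H-1$. In phase $h$, a block consists of $u=\nu^h$ copies of one item, with independent coins. Let $\mathcal D$ be the law of a block whose item is uniform in $[\nu]$.

The phase begins with a *background* $C$ of $B$ independent blocks from $\mathcal D$. Then come steps $j=1,\dots,K$. Step $j$ draws independent uniform items $e_{j1},\dots,e_{jd}\in[\nu]$ and independent uniform vectors $b^j,y^j\in\{0,1\}^d$. For each $i$, prepare two batches of $w2^j$ blocks of the item $e_{ji}$, with all coins drawn in advance. Let $X_j$ be the sum of the first batches for which $b^j_i=1$. Let $Q_j(y)$ be the sum of the second batches for which $y_i=1$. Step $j$ inserts $X_j+Q_j(y^j)$.

The sum $X_1+\dots+X_K$ has at most $2w\lambda^2$ blocks, and the phase has at most $2B\le\nu-1$ blocks. Thus fewer than $\nu^h$ tokens precede phase $h$, and the whole stream has length less than $\nu^H\le m$. Given the sequence of items, the coins used are independent, so the tracking guarantee applies.

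**Choosing a phase.** As in [13, 2], we convert tracking into a small failure probability. Let $G_{h,j}$ be the event that the outputs at the ends of all earlier steps are correct. Let $\delta_{h,j}$ be the fraction of choices of $y^j$ that make the output wrong at the end of step $(h,j)$, with everything else fixed. Summing over the step of the first error gives
$$\sum_{h,j}\mathbb E[\mathbf 1_{G_{h,j}}\delta_{h,j}]\le\delta.$$
Fix a phase $h$ that contributes at most $\delta/H$, and take $j$ uniform in $[K]$. Since $\Pr(G_{h,j})\ge1/2$, Markov's inequality shows that with probability at least $1/2-1/16$,
$$\delta_{h,j}\le\frac{16\delta}{HK}\le2^{-5\ell-1}.\tag{3}$$

**The protocol.** Alice's input serves as the vectors $b^1,\dots,b^K$ of phase $h$. Everything else, including the seed and the coins, is shared randomness. Let $P$ be the multiset of tokens in earlier phases. Alice sends $\phi(P+X_1+\dots+X_K)$.

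Bob knows $X_{>j}=X_{j+1}+\dots+X_K$, and he searches for $Y$ with $X_{>j}+Y\equiv C$. Given the seed and the players' inputs, each block of $X_{>j}$ has marginal $\mathcal D$, and $C$ is independent of these blocks. By Lemma 5.2, the search fails with probability $O(\lambda^{-2}\log\lambda)\le1/20$.

For each $y\in\{0,1\}^d$, Bob continues from Alice's state by inserting $Y+\sum_{l<j}Q_l(y^l)+Q_j(y)$. By (1), he reaches
$$\phi\Big(P+C+\sum_{l\le j}X_l+\sum_{l<j}Q_l(y^l)+Q_j(y)\Big).$$
This is exactly the state at the end of step $(h,j)$ when $y^j=y$. Call its output $\widehat F(y)$. With $U=uw2^j$, Bob outputs the table
$$T(y)=\big(U^{-p}\widehat F(y)-\|y\|_1\big)/\gamma.$$

**Correctness.** The $B+Kd\le2B$ items drawn in phase $h$ are distinct except with probability $2B^2/\nu\le2/\lambda\le1/20$. Assume they are. Write the frequency vector in Bob's simulated state as $U(g+z(y))$, where $Ug$ comes from $P+C$. Since $w^{p-1}\ge\lambda^8$, we have $B^{1/p}\le w/\lambda$. Therefore
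$$\|g\|_p\le\frac{u+uB^{1/p}}U\le\frac1\lambda\le\varepsilon.$$

The entry of $z(y)$ at $e_{ji}$ is $b^j_i+y_i$. For $l<j$, its entry at $e_{li}$ is $2^{l-j}(b^l_i+y^l_i)$. Hence, for some $F$ independent of $y$,
$$F_p(z(y))=F+\|y\|_1+\gamma\langle b^j,y\rangle\le8d.$$
By the triangle inequality and the mean value theorem, adding $g$ changes this moment by at most $2(8d+1)\varepsilon\le18\varepsilon d$. So whenever $\widehat F(y)$ is correct,
$$|U^{-p}\widehat F(y)-F_p(z(y))|\le26\varepsilon d+18\varepsilon d=44\varepsilon d.$$
By (2), $44\varepsilon d/|\gamma|\le\sqrt{d\ell}/24$. Thus $T$ fits $b^j$ whenever (3) also holds.

Bob wins with probability at least $7/16-1/10>1/3$. Lemma 4.1 gives $S\ge Kd/25=\Omega(\varepsilon^{-2}\kappa\log\nu)$. ∎

**Remark.** For a one-shot order-invariant sketch with $\delta\le2^{-10}$, take $H=1$ and $\ell=\lfloor\frac15\log\frac1{32\delta}\rfloor$, and use $\mathbb E\delta_{0,j}\le\delta$. The same proof gives $\Omega(\varepsilon^{-2}\log(1/\delta)\log\nu)$ bits when $\varepsilon\le c$ and $\varepsilon^{-2}\log(1/\delta)\le\nu^c$.

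## 6 Lower bound for tracking $F_p$ without coins

If an order-invariant sketch ignores its coins, then for each seed its state is a function $\phi(f)$ of the frequency vector. Ganguly [10] and Li, Nguyen and Woodruff [19] linearize turnstile algorithms by taking a quotient of $\mathbb Z^n$ by a lattice. We do this without deletions. Here a linear sketch is a random homomorphism from $\mathbb Z^n$ to an abelian group.

**Theorem 6.1.** *For $0<p\le2$ there is a constant $C$ with the following property. Let $M$ be a positive integer and $m\ge(2nM/\varepsilon)^C$. Suppose an order-invariant sketch of size $S$ without coins $(\varepsilon,\delta)$-tracks $F_p$. Then a linear sketch taking at most $2^S$ values on $\{0,\dots,M\}^n$ tracks $F_p$, with error $3\varepsilon$ and failure probability $\delta$, on all streams whose frequencies are at most $M$.*

*Proof.* Let $\Lambda$ be the lattice generated by the differences $f'-f$ with $f,f'\in\{0,\dots,M\}^n$ and $\phi(f)=\phi(f')$. The linear sketch is $f\bmod\Lambda$, which takes at most $2^S$ values on this box. Let $z$ have all entries equal to $(2n+1)M$.

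We claim that $\phi(z+x)=\phi(z+x')$ if $x,x'$ are nonnegative integer vectors, $x'-x\in\Lambda$, and both have $\ell_1$ norm at most $m-n(4n+1)M$. Write $x'-x=v_1+\dots+v_N$ as a sum of generators, and let $\bar v$ be their mean. The Steinitz lemma [12] says that vectors of norm at most 1 in an $n$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $n$. Apply it to the vectors $(v_i-\bar v)/(2M)$ in $\ell_\infty$.

Each point $z_k=z+x+v_1+\dots+v_k$ is then within $2nM$ of the segment from $z+x$ to $z+x'$. So its entries are at least $M$, and $\|z_k\|_1\le m$. If $v_{k+1}=f'-f$, then $z_k$ and $z_{k+1}$ arise from $f$ and $f'$ by inserting the same nonnegative vector $z_k-f$. They have the same state, which proves the claim.

Put $\eta=(\varepsilon/(6n))^{\max\{1,1/p\}}$ and $R=\lceil(2n+1)M/\eta\rceil$. For large $C$, the claim shows that $f\bmod\Lambda$ determines $\phi(z+Rf)$ on the box. We return the output of that state divided by $R^p$. For $f\ne0$,
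$$F_p(f)\le R^{-p}F_p(z+Rf)\le(1+\eta)^pF_p(f)+n\eta^p\le(1+\varepsilon)F_p(f).$$
All the vectors $z+Rf(t)$ occur along one stream of length at most $m$, so the original tracking guarantee covers them simultaneously. ∎

**Theorem 6.2.** *For $p\in(0,2]\setminus\{1\}$ there is $c>0$ with the following property. If $\varepsilon\le c$, $\varepsilon^{-2}\kappa\le m^c$ and $n\ge\varepsilon^{-2}\kappa\log m$, then every order-invariant sketch without coins that $(\varepsilon,\delta)$-tracks $F_p$ has size $\Omega(\varepsilon^{-2}\kappa\log m)$.*

*Proof.* Take $H=1$ and $K=\lfloor c'\log m\rfloor$, and define $\ell,d$ by (2). Put $\beta=\lceil2^{1/p}\rceil$. For small enough $c'$ and $c$, Theorem 6.1 applies to a universe of $Kd+1$ items with $M=2\beta^K$.

Consider the stream that inserts one dummy item and then, in step $j$, inserts $\beta^j(b^j+y^j)$ on $d$ new items. The derivation of (3) applies to the linear sketch on this stream. Alice sends the sketch of the dummy item and all the $\beta^jb^j$. Bob subtracts the vectors above his index and adds the query vectors, using the group operation.

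Let $U=\beta^j$. The moment divided by $U^p$ again has the form $F+\|y\|_1+\gamma\langle b^j,y\rangle$, and it is at most $8d+1$. A correct estimate has normalized error at most $27\varepsilon d$. So the table from Section 5 wins with probability at least $7/16$, and Lemma 4.1 gives $S\ge Kd/25$. ∎

For $1<p\le2$, Lemma 2.2 matches this bound.

## A Order invariance cannot be dropped

The following bound serves only to show that Theorem 5.1 needs its hypothesis. We have not optimized it.

**Lemma A.1.** *Fix $1<p<2$. For large $m$ and $\varepsilon=1/\log m$, an order-dependent algorithm with a free seed $(\varepsilon,1/2)$-tracks $F_p$ in $O(\log^2m(\log\log m)^2)$ bits.*

*Proof.* Take the $k=O(\log^2m\log\log m)$ rounded projections $y_r$ of Lemma 2.2, with failure probability $1/4$ and without modular reduction. It suffices to maintain each of them to within $\varepsilon\|f(t)\|_p/4000$. Put $q=(p+2)/2$, $G=2k\log^2m$ and $\alpha_i=\lceil\max_r|Z_{ri}|\rceil$. Write $\alpha v$ for the coordinatewise product.

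With probability $1-o(1)$, for all $r$, all $t$, and the frequency vector $v$ of every interval of the stream,
$$\|\alpha f(t)\|_q\le G\|f(t)\|_p,\qquad|y_r(t)|\le G\|f(t)\|_p,\qquad|\langle Z_r,v\rangle|\le\|\alpha v\|_2\log m.\tag{4}$$
The last inequality follows from Hoeffding's bound over the signs. For the first, let $x\ge0$ with $\|x\|_p=1$, and put $\xi_i=|Z_{ri}|x_i$. Then $\Pr(\xi_i>s)=O(x_i^ps^{-p})$. Since $1<p<q$, both $\mathbb E\sum_i\xi_i\mathbf 1_{\xi_i>1}$ and $\mathbb E\sum_i\xi_i^q\mathbf 1_{\xi_i\le1}$ are $O(1)$. Hence $\mathbb E\|\alpha x\|_q=O(k)$. Apply Markov's inequality at the last time with $\|f(t)\|_p\le2^i$, for each of the $O(\log m)$ values of $i$. The second inequality follows in the same way from Lemma 2.3.

We run two auxiliary sketches of $O(\log^2m)$ bits, each correct with probability $1-o(1)$. The first, from Lemma 2.2, gives a nondecreasing power of two $N_t$ with $\|f(t)\|_p\le N_t\le4\|f(t)\|_p$. The second is a median of $O(\log m)$ AMS sketches [1], which estimates $\|\alpha v\|_2$ within a factor 2 for every interval. We apply it to the current *segment* of the stream, defined next.

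Let $\eta=(\log m)^{-C}$ for a large constant $C$. At the start of a segment, choose a uniform row $r^*$. Maintain $\langle Z_{r^*},v\rangle$ exactly, where $v$ is the segment's frequency vector. Close the segment when an item changes $N_t$ or pushes the estimate of $\|\alpha v\|_2$ above $\eta N_t$. Let $v^\circ$ be the segment without this last item. Update the stored approximations $\hat y_r$ as follows.

1. Add the last item's contribution to every row.
2. Add $k\langle Z_{r^*},v^\circ\rangle$ to row $r^*$.
3. Round every row, randomly and without bias, to an adjacent multiple of $\eta^2N_t$.

Condition on seeds for which (4) holds and both auxiliary sketches are correct. This fixes the segments, and $\hat y_r-y_r$ at closing times is a martingale. We bound its variance at the end of the period in which $N_t=N$.

Every $v^\circ$ so far has $\|\alpha v^\circ\|_2\le2\eta N$. By (4) and superadditivity of $\|\cdot\|_q^q$, the choices of $r^*$ contribute at most
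$$G\sum\|\alpha v^\circ\|_2^2\le G(2\eta N)^{2-q}\sum\|\alpha v^\circ\|_q^q=O(G^3\eta^{2-q}N^2).$$
Every segment closed in this period, except the first, has $\|\alpha v\|_q\ge\|\alpha v\|_2\ge\eta N/2$. So the period has $O(G^2/\eta^2)$ closings. Summed over this period and the earlier ones, rounding contributes $O(G^2\eta^2N^2)$.

Apply Kolmogorov's maximal inequality, with a union bound over the rows and the $O(\log m)$ periods. For large $C$, with probability $1-o(1)$, all errors at closing times are at most $\varepsilon N_t/32000$. The open segment adds at most $2\eta N_t\log m$. The total is at most $\varepsilon\|f(t)\|_p/4000$, as required.

Each $\hat y_r$ is a multiple of $\eta^2N_t$ of magnitude at most $2GN_t$, so it takes $O(\log\log m)$ bits. The algorithm halts on overflow, which occurs only if one of the events above fails. The total space is $O(k\log\log m+\log^2m)$. ∎
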